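# Stein Π-Importance Sampling Across Energy Barriers: A Sharp Arrhenius Law and a Polynomial Design in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein importance sampling can misjudge the weights of well-separated modes, a defect usually attributed to its reliance on the score. This paper shows that the defect is governed by the distribution $\Pi$ from which states are sampled. We use the inverse multi-quadric Langevin–Stein kernel $k_P$ in fixed dimension $d$. Targets are analytic and dissipative, with modes in a ball of radius $O(L)$.

For independent samples from $\pi\propto p^\alpha k_P^\nu$, a family that includes the target and the design of Wang et al. (2023), the worst-case sample size needed across an energy barrier $H\asymp L^2$ is $\exp\{(1+o(1))\alpha H\}$. Below this threshold there are two-mode targets for which odds of $K:1$ become approximately $K^2:1$ or worse, with probability at least $1/2-o(1)$. In contrast, $O(L^{6d}\log L)$ iterations of a Markov chain with invariant density $\pi\propto p^{1/L^2}$ give vanishing bounded Lipschitz error, with high probability, for every target in the class. The kernel and the weighting rule are unchanged, but the guarantee requires weights computed to $O(L^2)$ bits.

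## 1 Introduction

Stein importance sampling approximates a target $P$ by weighting given states so that a kernel Stein discrepancy (KSD) is minimised (Liu and Lee, 2017; Hodgkinson et al., 2020). The states need not be sampled from $P$, and Wang et al. (2023) asked how their distribution $\Pi$ should be designed. They derived a candidate from a surrogate variational problem, proved consistency, and reported empirical gains. They also advised caution when $P$ has separated modes, because score-based methods are *blind to mixing proportions* (Wenliang and Kanagawa, 2021).

We show that the design of $\Pi$ determines whether blindness occurs. For the inverse multi-quadric kernel and analytic, dissipative targets in fixed dimension, there are three contributions.

1. KSD controls the bounded Lipschitz distance, up to a vanishing additive term, with a constant whose exponential order is the energy barrier (Theorem 1).
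2. A sufficiently flat $\Pi$ makes the optimised KSD small enough to overcome this constant after polynomially many iterations (Theorem 2).
3. Existing designs need exponentially many samples in the worst case, even when these are independent. We determine the exact exponent (Theorem 4) and the mechanism of failure (Theorem 3).

The choice of $\Pi$ therefore separates exponential from polynomial sample complexity.

Section 2 describes the setting and earlier work. Section 3 derives the proposed $\Pi$, Section 4 analyses existing designs, and Section 5 discusses limitations. Proofs are in the Supplement.

## 2 Background

Throughout, $d\ge1$ is fixed, $|\cdot|$ is the Euclidean norm and $B(x,r)$ is a closed ball. Cubes are closed and axis-parallel. The density of $\mathcal N(0,\sigma^2I)$ is $\gamma_\sigma$. The target has density $p\propto e^{-V}$, where $\min V=0$.

### 2.1 Stein Importance Sampling

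Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(x-y)$, where $\kappa(x)=(1+|x|^2)^{-1/2}$. The norms of $\mathcal H$, of $\mathcal H^d$ and of their duals are all written $\|\cdot\|$. For $g\in\mathcal H^d$ and a signed measure $Q$, set
$$S_Vg=\nabla\cdot g-g\cdot\nabla V,\qquad (T_VQ)(g)=\int S_Vg\,\mathrm dQ .$$
The KSD is $D_P(Q)=\|T_VQ\|$ (Gorham and Mackey, 2017). Its Stein kernel has diagonal $k_P(x)=d+|\nabla V(x)|^2$. Given states $x_1,\dots,x_n$, Stein importance sampling returns
$$P_n^\star=\sum_{i=1}^nw_i^\star\delta_{x_i},\qquad w^\star\in\operatorname*{arg\,min}_{w\ge0,\;1^\top w=1}D_P\Big(\sum_{i=1}^nw_i\delta_{x_i}\Big).\tag{1}$$
Our results hold for every minimiser. Error is measured by
$$d_{\rm BL}(Q,P)=\sup\{|Q(f)-P(f)|:\ f:\mathbb R^d\to[0,1]\text{ is 1-Lipschitz}\},$$
which detects errors in the weights of separated modes.

Several existing designs belong to the family $\Pi_{\alpha,\nu}$ with densities
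$$\pi_{\alpha,\nu}(x)\propto p(x)^\alpha k_P(x)^\nu,\qquad \alpha\in(0,1],\ \nu\ge0 .\tag{2}$$
The target itself is $\Pi_{1,0}$ and the proposal of Wang et al. (2023) is $\Pi_{1,1/2}$. The optimal point density for $r$-Wasserstein quantisation is $\Pi_{d/(d+r),0}$ (Graf and Luschgy, 2000).

### 2.2 Blindness to Mixing Proportions

Changing the weights of distant modes barely changes the score where $P$ has its mass. Accordingly, the constants in known bounds on probability metrics by Stein discrepancies grow exponentially with the separation (Gorham et al., 2019; Wenliang and Kanagawa, 2021). Proposed remedies modify the objective (Bénard et al., 2023) or, in testing, perturb the distributions being compared (Liu et al., 2023).

The closest analysis is Theorem 2.3 of Bénard et al. (2023). It shows that two given components with nearly equal KSD receive nearly equal weights once they are far enough apart. The underlying idea, that distant components are nearly orthogonal, is also used here. We need it for components that are themselves optimised and whose KSDs can be exponentially small.

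Rates for (1) are available when the target is fixed. Under moment conditions, Li et al. (2024) obtain $O(n^{-1/2})$ for geometrically ergodic chains and $o(n^{-1/2})$ for independent samples. Hayakawa (2026) obtains rates close to $n^{-1}$ for positive-weight kernel quadrature under exponential spectral decay. Polynomial rates of this kind need exponentially many samples to offset an exponential constant.

### 2.3 Energy Barriers

**Assumption 1.** Let $A\ge1$ and $L\ge2$. We write $P\in\mathcal P(A,L)$ if $p>0$ and:

- **(A1)** For each $x\in\mathbb R^d$, $p$ extends holomorphically to $\{z\in\mathbb C^d:|z-x|<1/(A(L+|x|))\}$, and $|p(z)-p(x)|\le p(x)/2$ there.
- **(A2)** $x\cdot\nabla V(x)\ge|x|^2/A$ whenever $|x|\ge AL$.

The class grows with $A$ and $L$, and is closed under mixtures. For $A$ independent of $L$, it contains:

- all Gaussian mixtures with means in $B(0,L)$ and covariance eigenvalues in a fixed compact subset of $(0,\infty)$;
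- the low-temperature targets $p(x)\propto\exp\{-L^2U(x/L)\}$, if $\nabla U$ is holomorphic with at most linear growth on a strip and $y\cdot\nabla U(y)\ge c|y|^2$ for large $|y|$.

Fix a global minimiser $x_\star$ of $V$. The *energy barrier* is
$$H(P)=\sup_{x}\ \inf_{\Gamma}\ \Big\{\max_{y\in\Gamma}V(y)-V(x)\Big\},$$
where $\Gamma$ ranges over continuous paths from $x$ to $x_\star$. This is the critical depth that governs the relaxation of Langevin dynamics at low temperature (Holley et al., 1989). On $\mathcal P(A,L)$ it is $O(L^2)$.

## 3 Methodology

We first determine how small the KSD must be, and then which states allow that value to be reached.

### 3.1 Selecting $\Pi$

**Theorem 1 (Convergence control across a barrier).** There is $C=C(d,A)$ such that, for every $P\in\mathcal P(A,L)$ and every probability measure $Q$ with finite first moment,
$$d_{\rm BL}(Q,P)\le CL^{-1/2}+\exp\{H(P)+CL^{5/3}\}\,D_P(Q).$$

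The proof is in Appendix B. No condition is placed on the number or shape of the modes.

Say that a finite set $X$ *$\ell$-covers* a set $\Omega$ if $X$ meets every cube of side $\ell$ contained in $\Omega$.

**Proposition 1 (Coverage gives small KSD).** Let $P,\tilde P\in\mathcal P(A,L)$ have potentials $V,\tilde V$, and let $0<E\le ML^2$. There are $c,C>0$, depending only on $d,A,M$, with the following property. If $X$ $cL^{-5}$-covers $\{\tilde V\le E+1\}$, then some probability measure $Q$ on $X$ satisfies
$$\|T_V(Q-\tilde P)\|\le L^Ce^{-E}.$$
In particular, if $\tilde P=P$ and $X=\{x_1,\dots,x_n\}$, then $D_P(P_n^\star)\le L^Ce^{-E}$.

The proof is in Appendix C. Together, these results show that it suffices to cover a sublevel set somewhat above the barrier at polynomial resolution. This set has polynomial volume, and $V=O(L^2)$ on it. We therefore propose
$$\pi(x)\propto p(x)^{1/L^2},\tag{3}$$
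which varies by only a constant factor on the set. Algorithm 1 samples from (3) using the Metropolis-adjusted Langevin algorithm (MALA) with step size $L^2$.

> **Algorithm 1** (Stein importance sampling with a flat design)
>
> **Require:** $L$, $n$, initial state $x_0$.
>
> 1. For $i=1,\dots,n$, propose $x'=x_{i-1}+\nabla\log p(x_{i-1})+\sqrt2LZ_i$, with independent $Z_i\sim\mathcal N(0,I)$. Obtain $x_i$ by the Metropolis–Hastings rule for (3).
> 2. Return $P_n^\star$ from (1).

### 3.2 Illustration

The following two-mode targets show what happens when the barrier is not covered. Fix $K>1$, $\varepsilon\in[0,1]$ and $\Lambda\ge2$. For large $R$, let $m=\Lambda Re_1$ and
$$\varphi_-(x)=e^{-|x|^2/2},\qquad\varphi_+(x)=e^{-|x|^2/2}+(K-1)(1+\varepsilon)^{d/2}e^{-(1+\varepsilon)|x|^2/2},$$
so that $\int\varphi_+=K\int\varphi_-$. For $\iota\in\{0,1\}$, define
$$p(x)\propto\varphi_-(x+m)+\varphi_+(x-m)+\iota\,e^{-R^2/2}\chi_0(x)\chi_1(x).\tag{4}$$
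Here $\chi_0=1_{B(0,2\Lambda R)}*\gamma_1$ and $\chi_1=1_\Omega*\gamma_{1/R}$, where $\Omega$ is the complement of $B(m,R)\cup B(-m,R)$.

For $\iota=0$ this is a Gaussian mixture. If also $\varepsilon=0$, it is the standard example with two identical components. The term multiplied by $\iota$ is a floor of negligible mass, which caps the barrier at $R^2/2+O(1)$. In every case, the mass of the left half-space $\{x\cdot e_1<0\}$ tends to $1/(1+K)$ as $R\to\infty$.

A heuristic calculation predicts the output of (1). Under $\Pi_{\alpha,\nu}$, a Gaussian mode of mass $q_j$ receives $n_j\propto q_j^\alpha$ states. Its optimised KSD is roughly $D_j\approx n_j^{-1/\alpha}\propto1/q_j$. If distinct modes are orthogonal, then (1) minimises $\sum_j\theta_j^2D_j^2$ over mode weights $\theta_j$, which gives $\theta_j\propto q_j^2$. Theorem 3 proves a one-sided version of this prediction.

### 3.3 Theoretical Guarantees

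**Theorem 2 (Polynomial sample complexity).** Let $\delta\in(0,1)$. There are $C_1=C_1(d,A)$ and $C_2=C_2(d,A,\delta)$ such that the following holds for every $P\in\mathcal P(A,L)$ and $|x_0|\le AL$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$d_{\rm BL}(P_n^\star,P)\le C_1L^{-1/2}\qquad\text{for all }n\ge C_2L^{6d}\log L .$$

The proof is in Appendix C. Because the classes are nested, any accuracy $\eta$ is attained by running the algorithm with $\max(L,C_1^2\eta^{-2})$ in place of $L$. The sample size is thus polynomial in both $L$ and $1/\eta$.

The proof also applies to weights whose KSD is within $e^{-CL^2}$ of the minimum, for a suitable $C=C(d,A)$. It is therefore enough to solve the convex quadratic program (1) to $O(L^2)$ bits.

## 4 Benchmarking Against Existing Designs

We now turn to the family (2). The states are taken to be independent, so that failure cannot be attributed to slow mixing.

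**Theorem 3 (The odds are squared).** Fix $K>1$ and $\eta>0$. There are $\varepsilon_0>0$ and $\Lambda_0$, depending only on $d,K,\eta$, for which the following holds. Fix $\Lambda\ge\Lambda_0$, $\iota\in\{0,1\}$, $\alpha\in(0,1]$, $\nu\ge0$ and $b\in(0,1)$. Let $P$ be given by (4), let the states be independent samples from $\Pi_{\alpha,\nu}$, and let $\theta_n=P_n^\star\{x\cdot e_1<0\}$.

1. For fixed $\varepsilon\in(0,\varepsilon_0]$, whenever $R,n\to\infty$ with $\log n\le b\alpha R^2/2$,
$$\liminf\ \Pr\Big(\theta_n\le\frac1{1+K^2}+\eta\Big)\ge\frac12 .$$
2. For $\varepsilon=0$, there is a sequence $n=n(R)$ with $\log n\sim b\alpha R^2/2$ along which the same lower limit is at least $1/4$.

For example, a mode of mass $1/4$ is assigned a weight of about $1/10$ or less. When $\Pi=P$, the unweighted sample estimates this mass with error $O(n^{-1/2})$. Post-processing thus spoils an accurate estimate over an exponentially long range of sample sizes.

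**Theorem 4 (Arrhenius law).** Fix $h>0$, $\alpha\in(0,1]$ and $\nu\ge0$. Let $\mathcal P_h(A,L)=\{P\in\mathcal P(A,L):H(P)\le hL^2\}$, and let the states be independent samples from $\Pi_{\alpha,\nu}$.

1. For every $A$ there is $C=C(d,A)$ such that, if $a>\alpha h$ and $n\ge e^{aL^2}$, then as $L\to\infty$,
$$\inf_{P\in\mathcal P_h(A,L)}\Pr\big(d_{\rm BL}(P_n^\star,P)\le CL^{-1/2}\big)\to1 .$$
2. There are $A_0=A_0(d,h)$ and, for large $L$, targets $P_L\in\mathcal P_h(A_0,L)$ not depending on $\alpha$ or $\nu$, with the following property. If $a<\alpha h$ and $L,n\to\infty$ with $n\le e^{aL^2}$, then
$$\liminf\ \Pr\big(d_{\rm BL}(P_n^\star,P_L)>1/10\big)\ge1/2 .$$

Both theorems are proved in Appendix D. For $A\ge A_0$, the worst-case sample size for error $1/10$ with probability $2/3$ is therefore
$$\exp\{(\alpha h+o(1))L^2\}.$$
The factor $\sqrt{k_P}$ of Wang et al. (2023) does not change this exponent. A fixed amount of tempering reduces it in proportion to $\alpha$.

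Theorem 4 also shows that the coefficient of $H(P)$ in Theorem 1 cannot be reduced. A smaller coefficient would let the proof of part 1 contradict part 2.

## 5 Discussion

For analytic, dissipative targets in fixed dimension, blindness of Stein importance sampling can be removed by changing only the sampling distribution. The states between the modes have negligible mass under $P$, but their scores allow the relative weights of the modes to be recovered.

There are several limitations. Algorithm 1 needs an upper bound on $L$, and its guarantee requires high-precision scores and arithmetic. The exponent $6d$ has not been optimised, although exponential dependence on $d$ is unavoidable for related classes of non-log-concave targets (He and Zhang, 2025). Other samplers also have polynomial cost in fixed dimension (Vacher et al., 2025), and we claim no advantage over them. The lower bounds concern specific targets and independent states. Whether Stein thinning (Riabiz et al., 2022) or non-analytic targets admit comparable guarantees is not settled here.

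# Supplement

Appendix A collects facts about the kernel and the targets. Appendix B proves Theorem 1, Appendix C proves Proposition 1 and Theorem 2, and Appendix D proves Theorems 3 and 4. Constants $c,C>0$ may change between occurrences. They depend on the fixed parameters of the statement being proved, and never on $L$, $R$, $n$ or the particular target.

## A Mathematical Background

### A.1 The Base Kernel

We use the convention $g(x)=\int\hat g(\omega)e^{\mathrm i\omega\cdot x}\,\mathrm d\omega$. Then $\|g\|^2=\int|\hat g|^2/\lambda$, where $\lambda=\hat\kappa$. The representation
$$\kappa(x)=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t-t|x|^2}\,\mathrm dt$$
shows that $\lambda$ is a decreasing function of $r=|\omega|$. It is proportional to $r^{(1-d)/2}\mathsf K_{(d-1)/2}(r)$, where $\mathsf K$ is the modified Bessel function. Hence
$$\lambda(r)\asymp r^{-d/2}e^{-r}\ \ (r\ge1),\qquad\lambda(r)\asymp\begin{cases}r^{1-d},&d\ge2\\ \log(2/r),&d=1\end{cases}\ \ (r\le1).\tag{5}$$
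Three consequences will be used.

- **(K1)** By Cauchy–Schwarz, $\int|\hat g|e^{|\omega|/4}\le C\|g\|$. Thus $g$ is holomorphic and bounded by $C\|g\|$ on $|\operatorname{Im}z|<1/4$.
- **(K2)** If $g$ is holomorphic and rapidly decaying on $|\operatorname{Im}z|\le1$, then $\|g\|\le C\sup_{|y|\le1}\int|g(x+\mathrm iy)|\,\mathrm dx$. Indeed, a contour shift bounds $|\hat g(\omega)|$ by $e^{-|\omega|}$ times this supremum.
- **(K3)** $1/\lambda(\omega)\le C|\omega|^{d-1}e^{2|\omega|}$.

### A.2 The Targets

Let $P\in\mathcal P(A,L)$. On the ball in (A1) we have $|V(z)-V(x)|\le\log2$. Cauchy's estimates give
$$|\nabla V(x)|\le A(L+|x|),\qquad|\partial^{\mathbf k}e^{V(x)}|\le C_{\mathbf k}(L+|x|)^{|\mathbf k|}e^{V(x)}.\tag{6}$$
By (A2), $|x_\star|\le AL$. Integrating (A2) along rays and (6) along segments gives
$$\frac{|x|^2-A^2L^2}{2A}\le V(x)\le C(L^2+|x|^2),\qquad cL^{-d}\le\int e^{-V}\le CL^d.\tag{7}$$
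Moving radially inwards to $B(0,AL)$, and then straight to $x_\star$, shows that $H(P)\le C_0L^2$ for some $C_0=C_0(d,A)$. Integration by parts gives $T_VP=0$.

## B Proof of Theorem 1

The proof shows that a smoothed version of $e^VQ$ has a small gradient, and then integrates this bound along paths. Write $D=D_P(Q)$, $H=H(P)$ and $\mathcal B_s=B(0,sL)$. We may assume that $L$ is large, since $d_{\rm BL}\le1$.

**Establish tightness.** Let $s_1=A+2$ and $\chi=1_{\mathcal B_{A+1}}*\gamma_1$, and set
$$g(x)=-(1-\chi(x))\frac{x}{L^2+|x|^2}.$$
By (K3), $\|x_je^{-t|x|^2}\|\le Ct^{-3/4}e^{2t}$. Hence
$$\frac{x_j}{L^2+|x|^2}=\int_0^\infty e^{-tL^2}x_je^{-t|x|^2}\,\mathrm dt$$
has norm at most $C$. Applying (K2) to its product with $\chi$ then gives $\|g\|\le L^C$.

We have $|\nabla\cdot g|\le C/L$ everywhere. The term $-g\cdot\nabla V$ is at least $-C/L$ on $\mathcal B_A$, where $1-\chi\le C/L$. By (A2), it is non-negative outside $\mathcal B_A$ and at least $c$ outside $\mathcal B_{s_1}$. Therefore
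$$Q(\mathcal B_{s_1}^c)\le C/L+L^CD,\qquad P(\mathcal B_{s_1}^c)\le C/L,\tag{8}$$
where the second bound is the case $Q=P$.

**Choose paths.** Let $a\in\mathcal B_{s_1+1}$. There is a path from $a$ to $x_\star$ on which $V\le V(a)+H+1\le CL^2$. By (7), it lies in $\mathcal B_{s_2-1}$ for a constant $s_2\ge s_1+2$.

At most $CL^d$ unit lattice cubes meet this path, and their union is connected. By (6), the union contains a polygonal path $\Gamma_a\subset\mathcal B_{s_2}$ from $x_\star$ to $a$ such that
$$\operatorname{length}(\Gamma_a)\le CL^d,\qquad\max_{\Gamma_a}V\le V(a)+H+CL.\tag{9}$$

**Approximate $e^V$ by an entire function.** Put $k=d+5$, $q=2k/(2k-1)$ and $\tau=L^{-3/2}$. Then $1<q\le12/11$, so $\tau^{-q}\le L^{5/3}$. Define
$$\psi(x)=(2\pi)^{-d}\int\exp\Big(\mathrm i\omega\cdot x-\sum_j\omega_j^{2k}\Big)\mathrm d\omega .$$
This function is real on $\mathbb R^d$, has integral one, and has vanishing moments of orders $1,\dots,2k-1$. It is entire and satisfies the classical bound
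$$|\psi(x+\mathrm iy)|\le C\exp(-c|x|^q+C|y|^q).\tag{10}$$
To obtain (10), shift each contour by $\mathrm i\sigma$, use $\operatorname{Re}(\omega+\mathrm i\sigma)^{2k}\ge\omega^{2k}/2-C\sigma^{2k}$, and optimise over $\sigma$. The probability density $\phi=\psi^2/\int\psi^2$ and its gradient also satisfy (10). Write $\psi_\tau=\tau^{-d}\psi(\cdot/\tau)$, and similarly $\phi_\tau$.

Let $\zeta$ be a smooth cut-off with bounded derivatives, equal to one on $\mathcal B_{s_2+1}$ and supported in $\mathcal B_{s_2+2}$. Set $F=\zeta e^V$ and $w=F*\psi_\tau$. By (6), for $x\in\mathcal B_{s_2+2}$ and all $x'\in\mathbb R^d$,
$$|\partial^{\mathbf k}F(x')|\le C_{\mathbf k}L^{|\mathbf k|}e^{V(x)+CL|x'-x|}.\tag{11}$$
Expand $F$ and $\nabla F$ to order $2k-1$ about $x$. The vanishing moments, (10), (11) and the identity $(L\tau)^{2k}=L^{-k}$ give
$$|we^{-V}-1|\le CL^{-k},\qquad|\nabla w-w\nabla V|\le CL^{1-k}w\qquad\text{on }\mathcal B_{s_2+1}.\tag{12}$$
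On all of $\mathbb R^d$ we have $|w|+|\nabla w|\le e^{CL^2}$.

For $a\in\mathcal B_{s_2}$ and $|y|\le1$, (10) and (11) also give
$$|w(x+\mathrm iy)|\le C\exp\{V(a)+CL|x-a|+C\tau^{-q}\}.$$
By (K2), the function $g_a=w\,\phi_\tau(\cdot-a)$ therefore satisfies
$$\|g_a\|\le\exp\{V(a)+CL^{5/3}\}.\tag{13}$$

**Establish a gradient bound.** Define
$$u(a)=\int_{\mathcal B_{s_2+1}}w(x)\phi_\tau(x-a)\,\mathrm dQ(x)\ge0 .$$
For each coordinate $j$,
$$S_V(g_ae_j)=w\,(\partial_j\phi_\tau)(\cdot-a)+(\partial_jw-w\,\partial_jV)\,\phi_\tau(\cdot-a).$$
Integrate this against $Q$, for $a\in\mathcal B_{s_2}$. On $\mathcal B_{s_2+1}$, the first term contributes $-\partial_ju(a)$. By (12), the second contributes at most $CL^{1-k}u(a)$ in absolute value.

Outside that ball, $|x-a|/\tau\ge L^{5/2}$. There the integrand is at most $e^{-cL^{5/2}}$ in absolute value, by (6) and (10). With (13), this proves
$$|\nabla u(a)|\le CL^{1-k}u(a)+e^{V(a)}\vartheta,\qquad\vartheta:=e^{CL^{5/3}}D+e^{-cL^{5/2}}.$$
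Grönwall's inequality along the path (9) now yields
$$|u(a)-u(x_\star)|\le CL^{-1}u(x_\star)+e^{V(a)+H+CL}\vartheta,\qquad a\in\mathcal B_{s_1+1}.\tag{14}$$

**Conclude.** Let $f:\mathbb R^d\to[0,1]$ be 1-Lipschitz. Put
$$I(f)=\int_{\mathcal B_{s_1+1}}fe^{-V}u,\qquad c_\star=u(x_\star)\int e^{-V}.$$
By (8) and (14),
$$|I(f)-c_\star P(f)|\le Cc_\star/L+e^{H+CL}\vartheta .$$
By Fubini's theorem, $I(f)=\int_{\mathcal B_{s_2+1}}J\,\mathrm dQ$, where
$$J(x)=w(x)\int_{\mathcal B_{s_1+1}}f(a)e^{-V(a)}\phi_\tau(x-a)\,\mathrm da .$$
By (6), (10) and (12), $0\le J\le C$ on $\mathcal B_{s_2+1}$ and $|J-f|\le CL\tau$ on $\mathcal B_{s_1}$. Thus (8) gives
$$|I(f)-Q(f)|\le CL^{-1/2}+L^CD.$$
Since $H\le C_0L^2$, we obtain
$$|Q(f)-c_\star P(f)|\le Cc_\star/L+CL^{-1/2}+e^{H+CL^{5/3}}D .$$
Taking $f=1$, with $L$ large, gives $|c_\star-1|\le CL^{-1/2}+2e^{H+CL^{5/3}}D$. Substituting this bound completes the proof. ∎

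## C Proofs of Proposition 1 and Theorem 2

### C.1 Proof of Proposition 1

We build positive cubature rules by duality from a Marcinkiewicz–Zygmund inequality, following the method of Mhaskar et al. (2001). We use the $L^1$ Markov inequality of Hille et al. (1937): a univariate polynomial $\mathsf q$ of degree at most $N$ satisfies $\int_{-1}^1|\mathsf q'|\le CN^2\int_{-1}^1|\mathsf q|$.

**Localise.** Tile $\mathbb R^d$ by cubes of side $\varrho=c_1/L$, and retain those that meet $\{\tilde V\le E\}$. By (7), they lie in $B(0,CL)$. For small $c_1$, (6) shows that $\tilde V$ oscillates by at most one on each retained cube $I$. In particular, $I\subset\{\tilde V\le E+1\}$.

Let $\|g\|\le1$. By (A1) and (K1), $S_Vg$ is holomorphic and bounded by $CL$ on a complex ball of radius $c/L$ about the centre of $I$. After decreasing $c_1$, its Taylor polynomial of degree $N=\lceil2ML^2\rceil$ has error at most $CL2^{-N}$ on $I$.

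**Construct positive weights.** Divide $I$ into equal subcubes $J$ of side $\ell\asymp c_2\varrho/N^2$, where $c_2$ is small. Since $\ell\asymp L^{-5}$, the covering hypothesis provides a point $y_J\in X\cap J$ for each $J$.

For any polynomial $\mathsf q$,
$$\int_J|\mathsf q-\mathsf q(y_J)|\le\sum_{0\ne\mathbf k\in\{0,1\}^d}\ell^{|\mathbf k|}\int_J|\partial^{\mathbf k}\mathsf q| .$$
To see this, change one coordinate at a time. In the coordinates already fixed, apply the univariate bound $\sup|f|\le\ell^{-1}\int|f|+\int|f'|$.

Suppose that $\deg\mathsf q\le N$ and that $\mathsf q(y_J)\ge0$ for all $J$. Summing over $J$ and applying the Markov inequality bounds the negative part of $\mathsf q$:
$$\int_I\mathsf q_-\le\big\{(1+CN^2\ell/\varrho)^d-1\big\}\int_I|\mathsf q|\le\tfrac14\int_I|\mathsf q| .$$
Hence $\int_I\mathsf q_+\ge3\int_I\mathsf q_-$. The density of $\tilde P$ varies on $I$ by a factor of at most $e<3$, so $\int_I\mathsf q\,\mathrm d\tilde P\ge0$. By Farkas' lemma, there are non-negative weights on the $y_J$ that integrate every polynomial of degree at most $N$ exactly against $\tilde P|_I$.

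**Sum the errors.** Add these rules over the retained cubes, and place the remaining mass on any one of their nodes. The resulting probability measure $Q$ satisfies
$$\|T_V(Q-\tilde P)\|\le CL2^{-N}+C\int_{\tilde V>E}(L+|x|)\,\mathrm d\tilde P\le L^Ce^{-E}.$$
For the last step, split the integral at a large multiple of $L$ and use (7). ∎

### C.2 Proof of Theorem 2

Take $E=(C_0+1)L^2$. By Theorem 1 and Proposition 1, it is enough that the states $cL^{-5}$-cover $\{V\le E+1\}$. This property persists as $n$ increases.

Change variables to $y=x/L$. It is then enough to visit each of at most $CL^{6d}$ grid cubes of side $cL^{-6}/2$, all contained in a fixed ball. The invariant density becomes $\pi\propto e^{-W}$, with $W(y)=V(Ly)/L^2$. The proposal density $\mathsf p(y,\cdot)$ is that of $\mathcal N(y-\nabla W(y),2I)$.

By (6) and (7), $W$ and $\nabla W$ are bounded on bounded sets and $\pi$ has Gaussian tails, uniformly in $L$ and $P$. Accepted moves have density
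$$t(y,y')=\min\{\mathsf p(y,y'),\ \pi(y')\mathsf p(y',y)/\pi(y)\}.$$
Consequently $t\ge c(r)>0$ on $B(0,r)\times B(0,r)$ for each $r$, and $t(y_0,\cdot)\le C\pi$.

With probability at least $1-\delta/3$, the first acceptance occurs within $C\log(3/\delta)$ steps. The state reached at the first acceptance has density at most $C\pi$. By invariance, so does the state any fixed number of steps later.

Choose $r=r(d,A,\delta)$ so that $B(0,r)$ contains the grid cubes and each of these states lies outside $B(0,r)$ with probability at most $\delta/6$. By Markov's inequality, with probability at least $1-\delta/3$, at least half of the first $N$ such states lie in $B(0,r)$.

From any point of $B(0,r)$, the chain enters a given grid cube with probability at least $cL^{-6d}$. The probability of making $N/2$ moves from that ball while missing some cube is therefore at most
$$CL^{6d}(1-cL^{-6d})^{N/2}.$$
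This is at most $\delta/3$ when $N\ge CL^{6d}\log L$. ∎

## D Proofs of Theorems 3 and 4

### D.1 Auxiliary Results

Write $G=\mathcal N(0,I)$.

**Lemma 1.** For every finitely supported probability measure $Q$ and every $f\in\mathcal H$,
$$|Q(f)-G(f)|\le C\|f\|D_G(Q).$$
If $Q$ is supported in $B(0,r)$ and $r$ is large, then $D_G(Q)\ge\exp(-r^2/2-Cr^{3/2})$.

*Proof.* Let $\mu(\omega)=\int e^{\mathrm i\omega\cdot x}\,\mathrm d(Q-G)$ and $t=\nabla\mu+\omega\mu$. Then
$$D_G(Q)^2=\int|t|^2\lambda,\qquad\sup_{\|f\|\le1}|Q(f)-G(f)|^2=\int|\mu|^2\lambda .$$
Since $\mu(0)=0$, integration along the ray in a unit direction $\mathsf e$ gives
$$|\mu(s\mathsf e)|\le\int_0^se^{(\sigma^2-s^2)/2}|t(\sigma\mathsf e)|\,\mathrm d\sigma\le\int_0^se^{-(s-\sigma)^2/2}|t(\sigma\mathsf e)|\,\mathrm d\sigma .$$
By (5), $s^{d-1}\lambda(s)\le C\sigma^{d-1}\lambda(\sigma)$ for $\sigma\le s$. Young's convolution inequality on each ray proves the first claim.

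For the second, take $f(x)=e^{-2r|x-a|^2}$ with $|a|=r+\sqrt r$. Then $Q(f)\le e^{-2r^2}$ and $G(f)\ge(1+4r)^{-d/2}e^{-|a|^2/2}$. By (K2), $\|f\|\le Ce^{2r}$, so the first claim gives the result. ∎

**Lemma 2.** Suppose that $|\hat f_0(\xi)|\le Ce^{-c|\xi|}$. For all large $\ell$ and all $g\in\mathcal H$,
$$\|f_0(\cdot/\ell)\,g\|\le C\ell^{1/2}\|g\|.$$

*Proof.* The weight $\mathsf m=\lambda^{-1/2}$ satisfies
$$\mathsf m(\omega+\xi)\le Ce^{2|\xi|}\big(\mathsf m(\omega)+|\xi|^{(d-1)/2}\big).$$
This follows from (5) when $|\xi|\le|\omega|$, and from (K3) otherwise. For $f=f_0(\cdot/\ell)$, Young's inequality gives
$$\|fg\|\le C\|e^{2|\xi|}\hat f\|_{L^1}\|g\|+C\big\||\xi|^{(d-1)/2}e^{2|\xi|}\hat f\big\|_{L^2}\|\hat g\|_{L^1}.$$
By scaling, the two norms involving $\hat f$ are $O(1)$ and $O(\ell^{1/2})$. Finally, $\|\hat g\|_{L^1}\le C\|g\|$ by (K1). ∎

**Lemma 3 (Distant modes are nearly orthogonal).** Let $m=\Lambda Re_1$. Let $T_\pm g=\int(\nabla\cdot g+s\cdot g)\,\mathrm dQ_\pm$, where $Q_\pm$ are probability measures on $B(\pm m,R)$ and $|s|\le3R$ on their supports. There is $C=C(d)$ such that, for $\Lambda,R\ge C$,
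$$|\langle T_+,T_-\rangle|\le\frac C\Lambda\big(\|T_+\|+e^{-R^2}\big)\big(\|T_-\|+e^{-R^2}\big).$$

*Proof.* Let $T$ be either functional, translated to the origin. We first show that, for every multi-index $\mathbf k$ and coordinate $j$,
$$|T(x^{\mathbf k}e_j)|\le CR^{1/2}(CR)^{|\mathbf k|}\big(\|T\|+e^{-R^2}\big).\tag{15}$$
For $|\mathbf k|>R^2$, this follows from the direct bound $|T(x^{\mathbf k}e_j)|\le4|\mathbf k|R^{|\mathbf k|}$.

For $|\mathbf k|\le R^2$, consider the Hermite polynomial $h(z)=\mathbb E(z+\mathrm iZ)^{\mathbf k}$, where $Z\sim G$. It satisfies $h*\gamma_1=x^{\mathbf k}$, and $|h(z)|\le(|z|+CR)^{|\mathbf k|}$ on $\mathbb C^d$. Fix a smooth cut-off $\zeta$ equal to one on $B(0,5)$ and supported in $B(0,6)$, and set
$$f=\big(\zeta(\cdot/R)\,h\big)*\gamma_1 .$$
By Cauchy's estimates, $\zeta\,h(R\,\cdot)$ has $C^d$ norm at most $C(CR)^{|\mathbf k|}$. Then (K3) and scaling give $\|f\|\le CR^{1/2}(CR)^{|\mathbf k|}$.

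For $|x|\le R$ and $|y|\ge5R$, we have
$$|h(y)|\le(CR)^{|\mathbf k|}\Big(\frac{|y|}{5R}\Big)^{R^2}\le(CR)^{|\mathbf k|}e^{|y|^2/25},\qquad\gamma_1(x-y)\le e^{-8|y|^2/25}.$$
Hence $f-x^{\mathbf k}$ and its gradient are at most $(CR)^{|\mathbf k|}e^{-2R^2}$ on $B(0,R)$. This proves (15).

Next, $(x,y)\mapsto\kappa(2m+x-y)$ is holomorphic and bounded by $1/|m|$ on a polydisc of radius $c|m|$. Its Taylor coefficients therefore satisfy $|c_{\mathbf{kl}}|\le|m|^{-1}(C/|m|)^{|\mathbf k|+|\mathbf l|}$. In centred coordinates, the reproducing property gives
$$\langle T_+,T_-\rangle=\sum_j\sum_{\mathbf k,\mathbf l}c_{\mathbf{kl}}\,T_+(x^{\mathbf k}e_j)\,T_-(y^{\mathbf l}e_j).$$
Insert (15) and sum the resulting geometric series in $C/\Lambda$. ∎

**Lemma 4.** For large $R$, the target (4) belongs to $\mathcal P(A_1,R)$, where $A_1=A_1(d,K,\Lambda)$. If $\iota=1$, then $H(P)\le R^2/2+C$.

*Proof.* Let $\bar p$ be the right-hand side of (4). The case $\iota=0$ is a Gaussian mixture, so take $\iota=1$. On the balls $B(\pm m,R)$ we have $\bar p\ge e^{-R^2/2}$, and outside them $\chi_1\ge1/3$. Therefore
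$$e^{-R^2/2}\chi_0\le3\bar p\quad\text{on }\mathbb R^d.\tag{16}$$

For (A1), let $|z-x|\le c_0/(R+|x|)$. Each Gaussian term changes between $x$ and $z$ by a relative amount $O(c_0)$. So does $\chi_0$, which is a mixture of Gaussians. Since $|\chi_1|\le e^{1/2}$ on $|\operatorname{Im}z|\le1/R$, we also have $|\chi_1(z)-\chi_1(x)|=O(c_0)$. By (16), $|\bar p(z)-\bar p(x)|\le Cc_0\bar p(x)$, and a small $c_0$ gives (A1).

For (A2), let $|x|\ge4\Lambda R$. Each Gaussian term $f$, and also $f=\chi_0$, satisfies $-x\cdot\nabla f\ge|x|^2f/2$. Moreover $|\nabla\log\chi_1(x)|\le CR$. This gives (A2).

For the barrier, note that $1\le\max\bar p\le C$, and that $x_\star\in B(0,2\Lambda R)$. By (16), $V\le R^2/2+C$ on that ball. From a point $x$ outside it, move radially inwards. The Gaussian terms and $\chi_0$ increase, while $\chi_1\in[1/3,1]$. Thus $V\le V(x)+\log3$ until the ball is reached, after which we move straight to $x_\star$. ∎

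### D.2 Proof of Theorem 3

We first isolate the two modes. We then show that a comparison of their optimal KSDs bounds $\theta_n$, and finally establish that comparison.

**Isolate the modes.** Fix $b'\in(\sqrt b,1)$. On $B(\pm m,b'R)$, the functions $\log\bar p$ and $\log\varphi_\pm(\cdot\mp m)$ differ by at most $e^{-2R^2}$, as do their gradients. Indeed, the other mode is at distance at least $3R$, and $\chi_1+|\nabla\chi_1|\le e^{-cR^4}$ there.

Set $\pi_\pm=\varphi_\pm^\alpha(d+|\nabla\log\varphi_\pm|^2)^\nu$. Let $\tilde\Pi$ have density proportional to $\pi_\pm(\cdot\mp m)$ on these two balls, and zero elsewhere. Gaussian tail bounds give
$$\|\Pi_{\alpha,\nu}-\tilde\Pi\|_{\rm TV}\le R^Ce^{-\alpha b'^2R^2/2}=o(1/n).$$
We may therefore assume that the states are sampled from $\tilde\Pi$.

Let $X_\pm$ be the states in the two balls, translated to the origin. Both sets are non-empty with probability tending to one. Let $D_\pm$ be the least value of $D_P$ attainable using only the states in the corresponding ball. For a finite set $X$, let $\Delta(X)$ be the least value of $D_G$ over probability measures on $X$.

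A uniform change of $e^{-2R^2}$ in the score changes a KSD by at most the same amount. With Lemma 1, this gives
$$|D_--\Delta(X_-)|\le e^{-2R^2},\qquad e^{-R^2}=o(D_-).\tag{17}$$

**Reduce to a comparison of KSDs.** Let $\rho=C/\Lambda$ be the constant in Lemma 3. We claim that, for large $R$ and any $\xi\in(0,1]$,
$$D_+\le\xi D_-\quad\Longrightarrow\quad\theta_n\le\frac{\xi^2}{1+\xi^2}+4\rho.\tag{18}$$
Put $D=D_P(P_n^\star)$. Mix the two single-ball optimisers, with weight $\xi^2/(1+\xi^2)$ on the left. Lemma 3 and (17) give
$$D^2/D_-^2\le\xi^2/(1+\xi^2)+\rho .$$

Suppose that $\theta_n>0$. Write $T_VP_n^\star=\theta_nT_-+(1-\theta_n)T_+$, where $T_\pm$ correspond to probability measures on the states in the two balls. Then $\|T_-\|\ge D_-\ge D$, and so
$$(1-\theta_n)\|T_+\|\le D+\|T_-\|\le2\|T_-\|.$$
The optimality conditions for (1) give $\langle T_VP_n^\star,T_V\delta_{x_i}\rangle=D^2$ whenever $w_i^\star>0$. Averaging over the left ball and applying Lemma 3,
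$$\theta_n\|T_-\|^2=D^2-(1-\theta_n)\langle T_+,T_-\rangle\le D^2+3\rho\|T_-\|^2 .$$
This proves (18).

Fix $\xi\in(1/K,1)$ and $\Lambda_0$ so that the bound in (18) is at most $1/(1+K^2)+\eta$. It remains to bound $\Pr(D_+\le\xi D_-)$ from below.

**Locate the states.** Define $r$ by $\alpha r^2/2=\log n$, and fix $t\in(0,1/2)$. With probability tending to one,
$$X_\pm\subset B(0,(1+t)r),\qquad X_\pm\text{ both }r^{-6}\text{-cover }B(0,(1-t)r).\tag{19}$$
The inclusions follow from a Gaussian tail bound. For the covering, each grid cube of side $r^{-6}/2$ in the smaller ball has probability at least $r^{-C}n^{-(1-t)^2}$. There are at most $r^C$ such cubes, so a union bound applies.

**Establish part 1.** Put $V_+=-\log\varphi_+$ and $c_\varepsilon=(K-1)(1+\varepsilon)^{d/2}$. Then $\nabla V_+(x)=x+v(x)$, where
$$v(x)=\sqrt\varepsilon\,v_0(\sqrt\varepsilon x),\qquad v_0(y)=y\,\frac{c_\varepsilon e^{-|y|^2/2}}{1+c_\varepsilon e^{-|y|^2/2}} .$$
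The field $v_0$ is holomorphic with Gaussian decay on a strip, uniformly in $\varepsilon\le1$. Its Fourier transform therefore decays exponentially. For small $\varepsilon$, Lemma 2 with $\ell=\varepsilon^{-1/2}$ gives
$$\|v\cdot g\|\le C\varepsilon^{1/4}\|g\|,\qquad C=C(d,K).\tag{20}$$

Since $\varphi_+\ge\varphi_-$ and $|\nabla V_+(x)|\ge|x|$, we have $\pi_+\ge\pi_-$. Retain each $x\in X_+$ independently with probability $\pi_-(x)/\pi_+(x)$, and call the result $X_+'$. The pair $(X_-,X_+')$ is exchangeable, so
$$\Pr\big(\Delta(X_+')\le\Delta(X_-)\big)\ge1/2.\tag{21}$$
Choose $t$ so small that $(1+\varepsilon)(1-2t)^2>(1+t)^2$, and work on the events in (19) and (21).

Let $Q$ attain $\Delta(X_+')$. By Lemma 1 and (20),
$$\|T_{V_+}(Q-G)\|\le D_G(Q)+\sup_{\|g\|\le1}|(Q-G)(v\cdot g)|\le(1+C\varepsilon^{1/4})\Delta(X_-).$$

Let $G_\varepsilon=\mathcal N(0,(1+\varepsilon)^{-1}I)$. Apply Proposition 1 to the target proportional to $\varphi_+$, with $\tilde P=G_\varepsilon$, $L=r$ and $E=(1+\varepsilon)(1-2t)^2r^2/2$. It provides a probability measure $Q'$ on $X_+$ with
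$$\|T_{V_+}(Q'-G_\varepsilon)\|\le r^Ce^{-E}=o(\Delta(X_-)).$$
The last equality follows from Lemma 1, (19) and the choice of $t$.

The measure $G+(K-1)G_\varepsilon$ has density proportional to $\varphi_+$, so $T_{V_+}$ annihilates it. Hence the probability measure $Q_+=\{Q+(K-1)Q'\}/K$, which is supported on $X_+$, satisfies
$$K\,T_{V_+}Q_+=T_{V_+}(Q-G)+(K-1)\,T_{V_+}(Q'-G_\varepsilon).$$
Together with (17), this gives
$$D_+\le\frac{1+C\varepsilon^{1/4}+o(1)}K\,D_- .$$
Choose $\varepsilon_0$ with $1+C\varepsilon_0^{1/4}<K\xi$. Then $D_+\le\xi D_-$ with probability at least $1/2-o(1)$, as required.

**Establish part 2.** Now $\pi_+=K^\alpha\pi_-$, and both modes have the Gaussian score up to an error of $e^{-2R^2}$. Outside an event of vanishing probability, $X_-$ and $X_+$ are initial segments of two independent i.i.d. sequences with density proportional to $\pi_-$.

Let $\mathsf M(N)$ be a median of $\Delta$ for $N$ such samples. Apply (19) with arbitrarily small $t$. Proposition 1 gives an upper bound and Lemma 1 a lower bound, and together they yield
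$$\log\mathsf M(N)=-(1+o(1))\,\alpha^{-1}\log N .$$

Fix $K'\in(1/\xi,K)$ and put $N_j=\lceil K'^{\alpha j}\rceil$. Then $\log\mathsf M(N_j)=-(1+o(1))j\log K'$. By telescoping, for each $s\in(0,1)$ and all large $J$, there is $j\in[(1-s)J,J]$ with
$$\mathsf M(N_{j+1})\le\xi'\mathsf M(N_j),$$
where $\xi'$ is any fixed number in $(1/K',\xi)$. Letting $s\to0$ slowly, we can choose such $j=j(R)$ with $\log N_j\sim b\alpha R^2/2$.

Since $K'<K$, we can take $n\asymp N_j$ so that, with probability tending to one, the left ball receives at most $N_j$ states and the right ball at least $N_{j+1}$. Independence and the monotonicity of $\Delta$ give
$$\Delta(X_+)\le\mathsf M(N_{j+1})\le\xi'\mathsf M(N_j)\le\xi'\Delta(X_-)$$
with probability at least $1/4-o(1)$. By (17), $D_+\le\xi D_-$ on this event for large $R$. ∎

### D.3 Proof of Theorem 4

**Establish part 1.** Choose $h'\in(h,a/\alpha)$ and let $E=h'L^2$. By (6) and (7), $\pi_{\alpha,\nu}\ge L^{-C}e^{-\alpha E}$ on $\{V\le E+1\}$. A union bound over grid cubes shows that the covering in Proposition 1 fails with probability at most
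$$L^C\exp(-nL^{-C}e^{-\alpha E})\to0 .$$
When the covering holds, $D_P(P_n^\star)\le L^Ce^{-h'L^2}$. Since $H(P)\le hL^2$ and $h'>h$, Theorem 1 gives the claim.

**Establish part 2.** Apply Theorem 3 with $K=3$, $\eta=1/50$, $\iota=1$, $\varepsilon=\varepsilon_0$ and $\Lambda=\Lambda_0$. Define $R$ by $R^2/2+C=hL^2$, where $C$ is the constant in Lemma 4. The resulting target $P_L$ belongs to $\mathcal P_h(A_0,L)$, with $A_0=A_1\max(1,\sqrt{2h})$.

If $a<\alpha h$, then $\log n\le b\alpha R^2/2$ for some $b<1$ and all large $L$. Take $f(x)=\min\{1,\max\{0,-x\cdot e_1\}\}$. Then $P_L(f)\to1/4$, whereas
$$P_n^\star(f)\le\theta_n\le\tfrac1{10}+\tfrac1{50}$$
with probability at least $1/2-o(1)$. The difference exceeds $1/10$ for large $L$. ∎
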